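# Multi-Class $\mathcal H$-Consistency Bounds without Minimizability Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which continuous, translation-invariant multi-class losses admit a non-trivial $\mathcal H$-consistency bound for linear hypotheses, valid for all bounded distributions and free of minimizability gaps. No convexity, monotonicity or label symmetry is assumed. The main step is a rigidity theorem. After an affine normalization, every loss that is $\mathcal H$-consistent for linear hypotheses has exactly the same best-in-class risk as the zero-one loss, and it dominates the error probability of a randomly perturbed argmax. A linear bound with constant $1/a$ holds if and only if the perturbation can be chosen to vanish with probability at least $a$. An approximate version of this condition characterizes all non-trivial bounds. The resulting bounds extend to every hypothesis set with a free affine output layer.

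With three or more classes, it follows that no sum loss and no constrained loss is $\mathcal H$-consistent for linear hypotheses. We find the optimal constants for max losses and for the power family of comp-sum losses. The mean absolute error is $\mathcal H$-consistent but admits no bound.

## 1 Introduction

A learning algorithm minimizes a surrogate loss $\ell$ over a hypothesis set $\mathcal H$ in order to approach the best zero-one risk in $\mathcal H$. Awasthi, Mao, Mohri and Zhong (2022a,b) proposed to justify this through *$\mathcal H$-consistency bounds*:

$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1},\mathcal H}\le f\big(\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}\big).\tag{1}$$

Their multi-class study (2022b) compares max, sum and constrained losses. It rules out (1) for convex max losses and for the sum hinge loss. It gives positive results for several other losses, including the $\rho$-margin loss in all three families.

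The positive results, however, add a *minimizability gap* to the argument of $f$. This gap is the difference between $\mathcal R^*_{\ell,\mathcal H}$ and the risk obtained by optimizing separately at each input. It depends on the distribution and is usually positive for linear models. The bounds then need not tend to zero along a minimizing sequence. This leaves the motivating question open: for which losses does surrogate minimization over linear hypotheses find a best linear classifier, and at what rate?

Our answer is in terms of the losses

$$\ell_Z(v,y)=\mathbb P\big(\operatorname{argmax}(v+Z)\ne y\big),$$

where $v$ is a score vector and $Z$ is a random vector.

- **Rigidity (Theorem 1).** Every loss that is consistent for linear hypotheses, once normalized, tends to the zero-one loss along a sequence of dilations and dominates some $\ell_Z$.
- **Characterization (Theorem 2).** The existence of a bound (1) and its optimal rate are governed by how much mass $Z$ can have at the origin.
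- **Consistency without a rate (Theorem 3).** The two conditions of Theorem 1 imply consistency when $Z$ has mass near the origin in every ordering of the labels.

Table 1 lists the consequences. Among the three families above, only max losses can satisfy (1) when there are at least three classes. This reverses the familiar comparison for convex losses over all measurable functions.

| Loss ($c\ge3$ classes, $\sigma$ the softmax) | Consistent for linear hypotheses | Non-trivial bound (1) |
|---|---|---|
| Any sum or constrained loss | no | none |
| Max loss meeting the conditions of Theorem 5 | yes | $t/(c\Phi(0)-c+1)$ |
| Cross-entropy; $1-\sigma_y^\tau$ with $0<\tau<1$ | no | none |
| Mean absolute error $1-\sigma_y$ | yes | none |
| $1-\sigma_y^\tau$ with $\tau>1$ | yes | $t/(1-2^{1-\tau})$ |

*Table 1: Results for standard families. Both constants are optimal.*

Section 2 gives the definitions, Section 3 the general theorems and Section 4 the applications. Related work is discussed in Appendix A, and the proofs are in Appendices D–H.

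## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. Scores lie in $V=\{v\in\mathbb R^c:\sum_yv_y=0\}$, whose open unit ball is $B$. The prediction $g(v)$ is the largest index at which $v$ attains its maximum.

A *loss* is a continuous function $\ell\colon V\times\mathcal Y\to\mathbb R_+$. This covers losses that depend only on score differences, as well as losses defined under the sum-zero constraint. For $h\colon\mathcal X\to V$ and a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write

$$\mathcal R_\ell(h)=\mathbb E\,\ell(h(x),y),\qquad \mathcal R_{\ell_{0-1}}(h)=\mathbb P\big(g(h(x))\neq y\big).$$

A star denotes the infimum over a hypothesis set.

The set $\mathcal H_{\rm lin}$ consists of all affine maps $\mathbb R^d\to V$. A set $\mathcal H$ of measurable hypotheses is *affinely closed* if $T\circ h\in\mathcal H$ for every $h\in\mathcal H$ and every affine $T\colon V\to V$. Examples are $\mathcal H_{\rm lin}$ and any network architecture with an unconstrained affine output layer. We consider distributions under which each hypothesis is almost surely bounded. For $\mathcal H_{\rm lin}$, these are the Borel distributions with bounded support.

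A loss is *$\mathcal H_{\rm lin}$-consistent* if, for every $d$ and every distribution, each sequence minimizing $\mathcal R_\ell$ over $\mathcal H_{\rm lin}$ also minimizes $\mathcal R_{\ell_{0-1}}$ over $\mathcal H_{\rm lin}$. A bound (1) is *non-trivial* if $f$ is non-decreasing, $f(t)\to0$ as $t\to0$, and the bound holds for all hypotheses and distributions. For $\mathcal H_{\rm lin}$, the same $f$ must serve every $d$.

A *normalization* of $\ell$ is a function $(\ell(v,y)-b_y)/\alpha$ with $\alpha>0$ and $b\in\mathbb R^c$. Normalizing only rescales the surrogate estimation error. A *dilation sequence* is a sequence of affine maps $T_n\colon V\to V$ such that $T_n/\lambda_n\to\mathrm{Id}$ for some $\lambda_n\to\infty$. For a random vector $Z\in V$, let $\ell_Z(v,y)=\mathbb P(g(v+Z)\ne y)$.

We will use two conditions.

**(C1) Zero-one limit.** There is a dilation sequence such that, for every $y$ and every continuous $\varphi$ with compact support in $B$,
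$$\int\varphi(v)\,\ell(T_nv,y)\,dv\longrightarrow\int\varphi(v)\,\mathbb 1_{g(v)\ne y}\,dv .$$

**(C2) Domination.** There is a random vector $Z$ such that $\ell\ge\ell_Z$ everywhere.

For example, (C1) holds if $\ell$ is bounded and $\ell(\lambda v,y)\to\mathbb 1_{g(v)\neq y}$ as $\lambda\to\infty$ for almost every $v$. Finally, for $a\in(0,1]$ and $t\ge0$, define

$$\delta_\ell(a)=\inf_{Z:\ \mathbb P(Z=0)\ge a}\ \sup_{v,y}\,\big(\ell_Z(v,y)-\ell(v,y)\big)_+,\qquad \Gamma_\ell(t)=\inf_{a\in(0,1]}\frac{t+\delta_\ell(a)}{a}.$$

## 3 General theorems

We begin with the necessary conditions.

**Theorem 1 (Rigidity).** *Every $\mathcal H_{\rm lin}$-consistent loss has a normalization satisfying (C1) and (C2). Any loss satisfying these two conditions obeys*
$$\mathcal R^*_{\ell,\mathcal H}=\mathcal R^*_{\ell_{0-1},\mathcal H}\tag{2}$$
*for every affinely closed $\mathcal H$ and every distribution.*

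Consistency concerns only minimizing sequences, yet it forces the optimal values to agree. Identity (2) also shows that the normalization is unique.

**Theorem 2 (Characterization of $\mathcal H$-consistency bounds).** *For any loss $\ell$, the following are equivalent:*

1. *$\ell$ admits a non-trivial bound for $\mathcal H_{\rm lin}$.*
2. *$\ell$ admits a single non-trivial bound valid for all affinely closed hypothesis sets.*
3. *Some normalization of $\ell$ satisfies (C1) and $\delta_\ell(a)/a\to0$ as $a\to0$.*

*Suppose these hold, and normalize $\ell$ as in Theorem 1. Then (1) holds with $f=\Gamma_\ell$ for every affinely closed $\mathcal H$. Every concave non-trivial bound $f$ for $\mathcal H_{\rm lin}$ satisfies*
$$\Gamma_\ell(t)\le(c^3+c+2)\max\{t,f(t)\}\qquad(t>0).$$
*For $a\in(0,1]$, the bound $f(t)=t/a$ holds for $\mathcal H_{\rm lin}$ if and only if $\ell\ge\ell_Z$ for some $Z$ with $\mathbb P(Z=0)\ge a$.*

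An atom is not needed for consistency alone. Call a *chamber* the set of vectors in $V$ whose coordinates are in a given strict order.

**Theorem 3 (Consistency without a rate).** *Suppose that $\ell$ satisfies (C1) and (C2), with a vector $Z$ that gives positive probability to the intersection of each chamber with each neighborhood of $0$. Then $\ell$ is $\mathcal H_{\rm lin}$-consistent.*

The conditions of Theorem 1 are also sufficient after an arbitrarily small change of the loss. Let $\Phi^{\max}_\rho$ be the max loss with $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$. If $\ell$ satisfies (C1) and (C2), then $(1-a)\ell+a\Phi^{\max}_\rho$ satisfies (C1) and dominates some $\ell_Z$ with $\mathbb P(Z=0)\ge a$. It therefore has a linear bound for every $a\in(0,1]$.

Consistency without a rate does not in itself yield a computational reduction, but identity (2) does.

**Corollary 4 (Hardness of every consistent surrogate).** *Fix a normalized $\mathcal H_{\rm lin}$-consistent loss and $\epsilon\in(0,1/4)$. Given a finite sample, it is NP-hard to distinguish whether the infimum of the empirical surrogate risk over $\mathcal H_{\rm lin}$ is at most $\epsilon$ or at least $1/2-\epsilon$.*

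## 4 $\mathcal H$-consistency bounds for specific families

In this section, $\Phi\colon\mathbb R\to\mathbb R_+$ is continuous, non-increasing and non-constant.

### 4.1 Max losses

Let $\Phi^{\max}(v,y)=\Phi(v_y-\max_{j\ne y}v_j)$.

**Theorem 5 (Characterization for $\Phi^{\max}$).** *If $\Phi$ is unbounded, $\Phi^{\max}$ is not $\mathcal H_{\rm lin}$-consistent. Otherwise, normalize so that $\Phi(-\infty)=1$ and $\Phi(+\infty)=0$. A non-trivial bound for $\mathcal H_{\rm lin}$ exists if and only if*
$$\Phi(0)>1-\tfrac1c\qquad\text{and}\qquad\Phi(t)+(c-1)\Phi(-t)\ge c-1\quad\text{for all }t\ge0.$$
*In that case $f(t)=t/(c\Phi(0)-c+1)$ is valid for every affinely closed $\mathcal H$. The constant is optimal for $\mathcal H_{\rm lin}$.*

### 4.2 Sum and constrained losses

Let $\Phi^{\rm sum}(v,y)=\sum_{j\ne y}\Phi(v_y-v_j)$ and $\Phi^{\rm cstnd}(v,y)=\sum_{j\ne y}\Phi(-v_j)$.

**Theorem 6 (Negative results for $\Phi^{\rm sum}$ and $\Phi^{\rm cstnd}$).** *For $c\ge3$, neither loss is $\mathcal H_{\rm lin}$-consistent, for any $\Phi$. Each fails on a distribution whose Bayes classifier is linear.*

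Thus the minimizability gaps in the known bounds for these families cannot be removed, even for the $\rho$-margin loss.

### 4.3 Comp-sum losses

Let $\sigma_y(v)=e^{v_y}/\sum_je^{v_j}$. The family $(1-\sigma_y^\tau)/\tau$ contains the sum exponential loss ($\tau=-1$), cross-entropy ($\tau=0$, as a limit), generalized cross-entropy ($0<\tau<1$) and the mean absolute error ($\tau=1$).

**Theorem 7 (Threshold at the mean absolute error).** *For $\tau<1$, the loss is not $\mathcal H_{\rm lin}$-consistent. For $\tau=1$, it is $\mathcal H_{\rm lin}$-consistent but admits no non-trivial bound. For $\tau>1$, the loss $\ell=1-\sigma_y^\tau$ satisfies*
$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1},\mathcal H}\le\frac{\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}}{1-2^{1-\tau}}$$
*for every affinely closed $\mathcal H$. The constant is optimal for $\mathcal H_{\rm lin}$.*

For example, the smooth loss $1-\sigma_y^2$ has constant $2$ for any number of classes.

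### 4.4 Constant-sum losses

A loss is *constant-sum* if $\sum_y\ell(v,y)$ does not depend on $v$. Such losses are used for their tolerance to label noise (Ghosh et al., 2017).

**Theorem 8 (Characterization for constant-sum losses).** *No constant-sum loss admits a non-trivial bound for $\mathcal H_{\rm lin}$. A real-analytic constant-sum loss is $\mathcal H_{\rm lin}$-consistent if and only if one of its normalizations equals $\ell_Z$ for some $Z$. In particular, $1-\sigma_y(\|v\|^2v)$ is not $\mathcal H_{\rm lin}$-consistent for $c\ge3$.*

The map $v\mapsto\|v\|^2v$ is a homeomorphism of $V$ that preserves predictions. The last loss therefore has exactly the same attainable pairs of loss vector and prediction as the mean absolute error, which is consistent. No criterion based on these pairs, such as a calibration function, can decide $\mathcal H_{\rm lin}$-consistency.

## 5 Conclusion

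For linear hypotheses, consistency under all distributions forces a surrogate to dominate a randomized rounding of its scores and to share its optimal value with the zero-one loss. The best bound is governed by the probability that the rounding leaves the scores unchanged. Linear hypotheses are the decisive case: a non-trivial bound for them gives one for every architecture with a free affine output layer.

## Contents of Appendix

- **A** Related work
- **B** Discussion on the hypothesis set
- **C** Future work
- **D** Auxiliary lemmas
- **E** Proof of rigidity
- **F** Proof of the characterization of $\mathcal H$-consistency bounds
- **G** Proof of consistency without a rate
- **H** Proof of negative results and bounds for specific families

## A Related work

Consistency over all measurable functions is characterized by conditional risks (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). Long and Servedio (2013) and Zhang and Agarwal (2020) studied restricted multi-class hypothesis sets under realizability. Without realizability, convex surrogates are known to fail for halfspaces (Long and Servedio, 2010; Ben-David et al., 2012).

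The bounds of Awasthi et al. (2022a,b) were extended to cross-entropy and comp-sum losses by Zheng et al. (2023) and Mao et al. (2023). Their rates were studied by Mao et al. (2024) and Mohri and Zhong (2026). These results proceed through conditional regrets and retain minimizability gaps.

It is known that rescaled bounded losses can recover the best-in-class zero-one risk. McAllester and Keshet (2011) use this for ramp and probit losses, the latter defined by random perturbation. The $\rho$-margin loss plays a related role in Awasthi et al. (2021) and Frank and Niles-Weed (2023). The latter paper also identifies a strict penalty at ties as the condition for binary adversarial consistency. The sufficiency part of Theorem 2 is a short extension of these ideas. Our main contribution is necessity, together with Theorem 3.

The closest antecedent of (2) is the universal equivalence of losses in Nguyen et al. (2009) and Duchi et al. (2018). They show that losses ranking all quantizers in the same way have affinely related Bayes risks. In their setting, scores are optimized freely on each cell, so the criterion is pointwise. Theorem 8 shows that no such criterion exists for linear hypotheses.

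The probabilities $1-\ell_Z$ are those of additive random utility models. The Gumbel representation of the softmax and the gradient property used for Theorem 8 are classical (see McFadden, 1981). The finite minimax step in Lemma 13 is in the spirit of McFadden and Richter (1990).

## B Discussion on the hypothesis set

Awasthi et al. (2022b) also consider linear classes with bounded weights and biases. For those classes, no continuous loss has a non-trivial bound (1).

To see this, put equal masses at $\pm\epsilon e_1$, with labels $1$ and $2$. The best-in-class zero-one risk is $0$. By uniform continuity, the surrogate estimation error of the best constant hypothesis tends to $0$ with $\epsilon$. Its zero-one risk is at least $1/2$. This is why we leave the parameters unconstrained.

## C Future work

Theorem 2 is an exact characterization of bounds. For consistency without a rate, our conditions are exact for the families in Theorems 6 and 7 and for real-analytic constant-sum losses. For general losses, they match only up to an arbitrarily small change of the loss. We also do not know whether the optimal non-trivial bound can be slower than linear. Losses that depend on the mean score, such as one-versus-all losses, and adversarial losses are not treated here.

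## D Auxiliary lemmas

Let $V_i$ be the set of $v\in V$ with unique maximizer $i$. Let $W_{ij}$ be the set of $v\in B$ whose maximizers are exactly $i$ and $j$. It is a non-empty, relatively open subset of the hyperplane $\{v_i=v_j\}$ of $V$. Let $O=\{u\in V:u_1<\dots<u_c\}$. The tie-breaking rule gives

$$v+u\in V_{g(v)}\quad\text{for each }v\text{ and all sufficiently small }u\in O.\tag{3}$$

A sequence of affine maps $h_n$ has *direction* $k\ne0$ if $h_n/\lambda_n\to k$ for some $\lambda_n>0$. Any sequence of non-zero affine maps has a subsequence with a direction. We write $B_d$ for the open unit ball of $\mathbb R^d$.

**Lemma 9 (Directions).** *Let $h_n(v,v',z)$ be affine maps into $V$, and let $\Omega=B\times B\times B_d$.*

*(a) Suppose that, at almost every point of $\Omega$ with $g(v)=g(v')$, we have $g(h_n)=g(v)$ for all large $n$. Then a subsequence has direction $\kappa v+\kappa'v'$ with $\kappa,\kappa'\ge0$.*

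*(b) If also $g(h_n)\to g(v')$ in measure on $\Omega$, then $\kappa=0$.*

*Proof.* The maps are eventually non-zero, so a subsequence has a direction $k$. By continuity, $i$ maximizes $k$ on the closure of $(V_i\cap B)^2\times B_d$. Hence $k_i=k_j$ on $W_{ij}^2\times B_d$, which implies
$$k_i-k_j=\kappa_{ij}(v_i-v_j)+\kappa'_{ij}(v'_i-v'_j).$$
For distinct $i,j,l$, the three differences around the triangle sum to zero, while $v_i-v_j$ and $v_j-v_l$ are linearly independent. Thus all $\kappa_{ij}$ are equal, and so are all $\kappa'_{ij}$. Since $k$ takes values in $V$, we get $k=\kappa v+\kappa'v'$. Taking $v\in V_1\cap B$ and $v'=0$ gives $\kappa\ge0$, and likewise $\kappa'\ge0$.

For (b), $g(h_n)\to g(\kappa v+\kappa'v')$ almost everywhere. If $\kappa>0$, this limit differs from $g(v')$ on an open set, where $v\in V_1$ and $v'\in V_2$ is small. ∎

**Lemma 10 (Finite witnesses).** *Let $Q$ be dense in $B$ and let $\epsilon>0$. There is $U\subset Q$ with $|U|\le c^3$ such that any affine $T\colon V\to V$ satisfying $g(Tu)=g(u)$ on $U$ has a positive multiple within $\epsilon$ of $\mathrm{Id}$.*

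*Proof.* Choose $c-1$ affinely independent points in each $W_{ij}$. For each of them, put into $U_k$ one point of $Q\cap V_i$ and one of $Q\cap V_j$, both within distance $1/k$ of it. Add a fixed $u_0\in Q\cap V_1$. Then $|U_k|\le c(c-1)^2+1\le c^3$.

If every $U_k$ fails, the offending maps are non-zero, and a subsequence of them has a direction $T$. We have $T_i=T_j$ at the chosen points of $W_{ij}$, hence on the whole hyperplane. As in Lemma 9, $T=\kappa\,\mathrm{Id}$. The point $u_0$ and the fact that $T\ne0$ give $\kappa>0$, a contradiction. ∎

We extend risks to finite measures $\mu$ by integration, and write them as $\mathcal R(h;\mu)$. Let $F(\mu)$ and $G(\mu)$ be the infima of the surrogate and zero-one risks over $\mathcal H_{\rm lin}$. Consistency extends to finite measures by scaling.

Let $\chi$ be the probability density on $V$ proportional to $(1-\|v\|)_+$. A measure on triples $(v,w,y)$, with $w$ in a Euclidean space, is *smooth in $v$* if it has the form $\varphi(v,w,y)\,dv\,d\nu(w,y)$. Here $\nu$ is finite with bounded support, and $\varphi$ is continuous with $0\le\varphi\le C\chi(v)$. The $(v,y)$-marginal then has continuous densities $\mu_y\le C'\chi$.

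Suppose that $T_n\colon V\to V$ has direction $\mathrm{Id}$. A family $L=(L_y)$ of Radon measures on $B$ is its *profile* if $\ell(T_nv,y)\,dv\to L_y$ vaguely on $B$ and $\int\chi\,dL_y<\infty$ for each $y$. Put $\langle L,\mu\rangle=\sum_y\int_B\mu_y\,dL_y$.

**Lemma 11 (Profiles).**

*(a) Let $T_n$ have profile $L$, let $\mu$ be smooth in $v$, and let $\xi_n(w)$ be affine maps tending to $0$. Then*
$$\lim_{\theta\uparrow1}\lim_{n}\mathcal R_\ell\big(T_n(\theta v+\xi_n(w));\mu\big)=\langle L,\mu\rangle .$$
*In particular, $F(\mu)\le\langle L,\mu\rangle$.*

*(b) Let $h_n(v,w)$ have direction $v$. Suppose that $\mathcal R_\ell(h_n;\mu^0)$ is bounded for some $\mu^0$ smooth in $v$ with $\mu^0_y\ge\chi/C$ for all $y$. Along a subsequence, $h_n(\cdot,0)$ has a profile $L$, and $\liminf_n\mathcal R_\ell(h_n;\mu)\ge\langle L,\mu\rangle$ for every $\mu$ smooth in $v$.*

*Proof.* For $\theta\in(0,1]$, the substitution $u=\theta v+\xi_n(w)$ writes the risk as
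$$\sum_y\int\ell(T_nu,y)\,\varphi_{n,y}(u)\,du,\qquad\text{where }\varphi_{n,y}(u)\to\theta^{1-c}\mu_y(u/\theta)\text{ uniformly.}\tag{4}$$

(a) For $\theta<1$, the supports of the $\varphi_{n,y}$ eventually lie in one compact subset of $B$. The risk therefore tends to $\sum_y\int\theta^{1-c}\mu_y(u/\theta)\,dL_y(u)$. Since $\chi(u/\theta)\le\chi(u)$, dominated convergence applies as $\theta\uparrow1$.

(b) Put $T_n=h_n(\cdot,0)$. For large $n$, we can write $h_n(v,w)=T_n(v+\xi_n(w))$ with $\xi_n\to0$. Applying (4) with $\theta=1$ to $\mu^0$ shows that the measures $\ell(T_nu,y)\,du$ are bounded on each compact subset of $B$. A subsequence thus converges vaguely to some $L$. Inserting compactly supported cutoffs in (4) gives the lower bound. Applied to $\mu^0$, this bound also gives $\int\chi\,dL_y<\infty$. ∎

**Lemma 12 (Upper bound on the best-in-class risk).** *Under (C1), $\mathcal R^*_{\ell,\mathcal H}\le\mathcal R^*_{\ell_{0-1},\mathcal H}$ for every affinely closed $\mathcal H$.*

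*Proof.* Rescale $h\in\mathcal H$ so that $\|h\|\le1/2$ almost surely. Let $\xi$ be independent of $(x,y)$, with a continuous density supported in $O\cap\{\|u\|\le r\}$, where $r<1/4$. The law of $(h(x)+\xi,y)$ has continuous densities with compact support in $B$. By (C1),
$$\mathcal R^*_{\ell,\mathcal H}\le\lim_n\mathbb E_\xi\,\mathcal R_\ell(T_n(h+\xi))=\mathbb E_\xi\,\mathcal R_{\ell_{0-1}}(h+\xi).$$
By (3), the right side tends to $\mathcal R_{\ell_{0-1}}(h)$ as $r\to0$. ∎

**Lemma 13 (Construction of the perturbation).** *Let $\ell\ge0$ satisfy (C1), and let $a\in[0,1]$ and $\eta\ge0$. Suppose that every finitely supported distribution $\mathcal D$ on $V\times\mathcal Y$ satisfies*
$$a\,\mathcal R_{\ell_{0-1}}(\mathrm{Id})+(1-a)\,G(\mathcal D)\le\mathcal R_\ell(\mathrm{Id})+\eta .\tag{5}$$
*Then some $Z$ satisfies $\mathbb P(Z=0)\ge a$ and $\ell_Z\le\ell+K\eta$, where $K=c^3+c+1$.*

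*Proof.* Since $\ell\ge0$, condition (C1) gives $\ell(T_n\cdot,y)\to0$ in $L^1_{\rm loc}(V_y\cap B)$. Along a subsequence, $\ell(T_nu,g(u))\to0$ for all $u$ in a dense set $Q\subset B$. Take $U_k$ from Lemma 10 with $\epsilon=1/k$. Choose $n=n(k)\ge k$ such that $\ell(T_nu,g(u))\le1/k$ on $U_k$. Let $S_k$ be increasing finite sets whose union $S$ is dense in $V$.

*A random affine classifier.* Affine maps induce finitely many labelings of $S_k\cup T_nU_k$. By (5) and the minimax theorem, there is a random affine map $M_k$ such that
$$a\mathbb 1_{g(v)\ne y}+(1-a)\,\mathbb P\big(g(M_kv)\ne y\big)\le\ell(v,y)+\eta\tag{6}$$
for all $v\in S_k\cup T_nU_k$ and all $y$.

Let $\mathcal G_k$ be the event that $g(M_kT_nu)=g(u)$ for all $u\in U_k$. By (6),
$$(1-a)\big(1-\mathbb P(\mathcal G_k)\big)\le c^3(\eta+1/k).$$
On $\mathcal G_k$, a positive multiple of $M_kT_n$ is within $1/k$ of $\mathrm{Id}$. Also $T_n/\lambda_n\to\mathrm{Id}$. After a positive rescaling of $M_k$, which does not affect predictions, we thus have on $\mathcal G_k$
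$$M_kv=v+E_kv+Z_k,$$
where $E_k$ is linear and $\|E_k\|\le\epsilon_k$ for a deterministic sequence $\epsilon_k\to0$. Pass to a subsequence along which the measures $\mathbb P(\mathcal G_k,\ Z_k\in\cdot)$ converge vaguely on $V$ to a measure $\nu$.

*Little mass escapes.* Fix $\epsilon>0$. For each $y$, choose $v^y\in S$ with $\ell(v^y,y)\le\epsilon$. If $\mathcal G_k$ holds and $g(M_kv^y)=y$ for all $y$, then all coordinate differences of $Z_k$ are bounded independently of $k$. So $Z_k$ lies in a fixed compact set. By (6) and a union bound,
$$(1-a)(1-\nu(V))\le c^3\eta+c(\eta+\epsilon).$$
Letting $\epsilon\to0$ gives $(1-a)(1-\nu(V))\le(c^3+c)\eta$.

*Passing to the limit.* The set $N_{v,y}=\{z:y\text{ does not maximize }v+z\}$ is open. For large $k$, if $\mathcal G_k$ holds and $Z_k$ lies in a given compact subset of $N_{v,y}$, then $g(M_kv)\neq y$. Thus (6) gives, for $v\in S$,
$$a\mathbb 1_{g(v)\neq y}+(1-a)\,\nu(N_{v,y})\le\ell(v,y)+\eta .$$
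Approach an arbitrary $v$ by points of $S\cap(v+O)$. By (3), Fatou's lemma and the continuity of $\ell$,
$$a\mathbb 1_{g(v)\neq y}+(1-a)\,\nu\{z:g(v+z)\ne y\}\le\ell(v,y)+\eta .$$
Give $Z$ the law $(1-a)\nu$, with all remaining mass placed at $0$. That remaining mass lies between $a$ and $a+(c^3+c)\eta$, which proves the lemma. ∎

## E Proof of rigidity

The idea is to build a distribution with two linear Bayes classifiers that use different coordinates. Consistency forces the surrogate to be indifferent between them. This determines the loss at large scales. We then place an arbitrary classification problem on the decision boundary of one of the two classifiers.

*Proof of Theorem 1.* Let $\ell$ be $\mathcal H_{\rm lin}$-consistent.

**Step 1: a distribution with two Bayes classifiers.** Let $m(v)$ be the difference between the two largest coordinates of $v$. Note that $m\le\sqrt2$ on $B$.

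Let $\mathcal E$ be the separable Banach space, under the supremum norm, of families $(p,q)$ of continuous functions $p$ and $q^{ij}_y$ on $\bar B\times\bar B$ that satisfy $q^{ij}_i=q^{ij}_j$. For $\|(p,q)\|<1/4$, let $\mu_{p,q}$ have density
$$\chi(v)\chi(v')\Big[1+p(v,v')+m(v)m(v')\big(\mathbb 1_{y\in\{i,j\}}+q^{ij}_y(v,v')\big)\Big],$$
where $i=g(v)$ and $j=g(v')$. The density is continuous because $m$ vanishes wherever $g$ jumps. The bracket is at least $1/4$. On $(V_i\cap B)\times(V_j\cap B)$, the most likely labels are exactly $i$ and $j$. Hence $g(v)$ and $g(v')$ are both Bayes classifiers.

The function $(p,q)\mapsto F(\mu_{p,q})$ is an infimum of affine functions, so it is concave. It lies between $0$ and the risk of $h=0$, so it is bounded and therefore continuous. Mazur's theorem states that a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993, Theorem 1.20). Fix a point of differentiability, and call its measure $\mu$.

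For any $d$, let $\mathcal D_0$ be $\mu$ with an additional independent coordinate $z$, uniform on $B_d$. Conditioning on $z$ shows that $F(\mathcal D_0)=F(\mu)$ and $G(\mathcal D_0)=G(\mu)$.

**Step 2: both directions minimize the surrogate.** Let $\mathcal D_1$ be the probability measure with density proportional to $\chi(v)\chi(v')m(v')\mathbb 1_{y=g(v')}$, again with $z$ uniform on $B_d$. Then $G(\mathcal D_0+\epsilon\mathcal D_1)=G(\mathcal D_0)$.

By consistency, some $h_\epsilon$ is within $\epsilon^2$ of both best-in-class risks for $\mathcal D_0+\epsilon\mathcal D_1$. It follows that $\mathcal R_{\ell_{0-1}}(h_\epsilon;\mathcal D_1)\le\epsilon$. By Lemma 9, $h_\epsilon$ has direction $v'$ along some sequence $\epsilon\to0$. Moreover,
$$\mathcal R_\ell(h_\epsilon;\mathcal D_0)\le F(\mathcal D_0+\epsilon\mathcal D_1)+\epsilon^2\to F(\mathcal D_0),\tag{7}$$
because each fixed hypothesis has finite risk on $\mathcal D_1$. Thus $\mathcal D_0$ has a surrogate-minimizing sequence with direction $v'$. Exchanging $v$ and $v'$ in $\mathcal D_1$ gives one with direction $v$.

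**Step 3: their profiles are zero-one losses.** Take any surrogate-minimizing sequence for $\mathcal D_0$ with direction $v$, and a profile $L$ given by Lemma 11(b). The two parts of that lemma give
$$\langle L,\mu\rangle=F(\mu),\qquad\langle L,\mu_{p,q}\rangle\ge F(\mu_{p,q}).$$
So the affine function $(p,q)\mapsto\langle L,\mu_{p,q}\rangle$ is the tangent at the chosen point of differentiability. The same holds, with the $v'$-marginal, for a profile $L'$ of any minimizing sequence with direction $v'$. The two affine functions therefore coincide. We compare their linear parts.

- Varying $q^{ii}_y$ gives $L_y\otimes dv'=dv\otimes L'_y$ on $(V_i\cap B)^2$. Thus $L_y$ and $L'_y$ have the same constant density $\Lambda(i,y)$ on $V_i\cap B$.
- Varying $p$ gives $\sum_yL_y\otimes dv'=dv\otimes\sum_yL'_y$ on $B^2$. Both sums are multiples of Lebesgue measure, so neither profile charges the set of ties.
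- Varying $q^{ij}_y$ with $y\notin\{i,j\}$ gives $\Lambda(i,y)=\Lambda(j,y)$.
- Varying $q_i^{ij}=q_j^{ij}$ gives $\Lambda(i,i)+\Lambda(i,j)=\Lambda(j,i)+\Lambda(j,j)$.

Put $b_y=\Lambda(y,y)$. By the third relation, $\Lambda(i,y)-b_y$ does not depend on $i\ne y$. By the fourth, it does not depend on $y$ either. Call this number $\alpha$. Since the two sequences were arbitrary, every such profile, for either direction and any $d$, equals
$$L^*_y=\big(b_y+\alpha\mathbb 1_{g(v)\ne y}\big)\,dv .$$
Write $b(\nu)=\int b_y\,d\nu$ for any measure $\nu$. Then $F(\mu)=b(\mu)+\alpha G(\mu)$. Fix a sequence $T_n$ with direction $\mathrm{Id}$ and profile $L^*$.

We claim that $\alpha>0$. Draw $u$ from a continuous density with compact support in $V_1\cap B$. For large $n$, all the constant hypotheses $T_nu$ predict label $1$, which has zero-one risk $r>G(\mu)$. Their average surrogate risk tends to $b(\mu)+\alpha r$. If $\alpha\le0$, this limit is at most $F(\mu)$. Some sequence of these hypotheses would then minimize the surrogate, contradicting consistency.

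If $T_n$ had a bounded subsequence, $L^*$ would have continuous densities. This is impossible since $\alpha>0$. Thus $T_n$ is a dilation sequence, and $(\ell-b)/\alpha$ satisfies (C1). So far, consistency has been used only for distributions with a linear Bayes classifier.

**Step 4: comparison of best-in-class risks.** Let $\mathcal D$ be any distribution of $(z,y)$ with bounded support. We show that
$$F(\mathcal D)\ge b(\mathcal D)+\alpha G(\mathcal D).\tag{8}$$

Let $\mathcal D_2$ be the law under which $v=0$, $(z,y)\sim\mathcal D$, and $v'\sim\chi$ independently. Conditioning on $v'$ shows that every linear hypothesis has zero-one risk at least $G(\mathcal D)$ on $\mathcal D_2$.

Put $\beta=1-1/c$, and note that $G(\mathcal D)\le\beta$. The prediction $g$ is uniform under $\chi$. Hence $g(v)$ has risk $\beta$ on $\mathcal D_1$, while $g(v')$ has risk $0$ on $\mathcal D_1$ and $\beta$ on $\mathcal D_2$. Fix $s>1-G(\mathcal D)/\beta$ and define
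$$\mathcal D_\epsilon=\mathcal D_0+\epsilon(\mathcal D_2+s\mathcal D_1).$$

By consistency, choose $h_\epsilon$ within $\epsilon^2$ of both best-in-class risks for $\mathcal D_\epsilon$. Comparison with $g(v')$ gives
$$\mathcal R_{\ell_{0-1}}(h_\epsilon;\mathcal D_0)\to G(\mathcal D_0),\qquad\mathcal R_{\ell_{0-1}}(h_\epsilon;\mathcal D_2+s\mathcal D_1)\le\beta+\epsilon .\tag{9}$$
By the first statement, along a sequence $\epsilon\to0$ the predictions are eventually Bayes optimal for $\mathcal D_0$ at almost every point. Lemma 9(a) gives a subsequence with direction $\kappa v+\kappa'v'$.

If $\kappa'=0$, the second risk in (9) has lower limit at least $G(\mathcal D)+s\beta>\beta$, which is impossible. Thus $\kappa'>0$, and the risk on $\mathcal D_2$ tends to $\beta$. By (9), the risk on $\mathcal D_1$ tends to $0$. Lemma 9(b) gives $\kappa=0$.

So $h_\epsilon$ has direction $v'$. As in (7), it minimizes the surrogate on $\mathcal D_0$. Step 3 and Lemma 11(b), applied in the variable $v'$, give along a subsequence
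$$\liminf\mathcal R_\ell(h_\epsilon;\mathcal D_2+s\mathcal D_1)\ge b(\mathcal D)+\alpha\beta+s\,b(\mathcal D_1).\tag{10}$$

For an upper bound, let $k(z)$ be any linear hypothesis, and let $A_n$ be the linear part of $T_n$. Put $\xi_n(z)=A_n^{-1}(k(z)-T_n0)$. Since $T_n$ is a dilation sequence, $\xi_n\to0$. The hypothesis $T_n(\theta v+\xi_n(z))$ equals $k(z)$ on the support of $\mathcal D_2$. Apply Lemma 11(a) to $\mathcal D_0$ and $\mathcal D_1$, and then minimize over $k$:
$$F(\mathcal D_\epsilon)\le F(\mathcal D_0)+\epsilon\big[F(\mathcal D)+s\,b(\mathcal D_1)+s\alpha\beta\big].\tag{11}$$

On the other hand,
$$F(\mathcal D_0)+\epsilon\,\mathcal R_\ell(h_\epsilon;\mathcal D_2+s\mathcal D_1)\le\mathcal R_\ell(h_\epsilon;\mathcal D_\epsilon)\le F(\mathcal D_\epsilon)+\epsilon^2.$$
Together with (10) and (11), this gives $F(\mathcal D)\ge b(\mathcal D)+\alpha\beta(1-s)$. Letting $s$ decrease to $1-G(\mathcal D)/\beta$ proves (8).

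**Step 5: conclusion.** Replace $\ell$ by $(\ell-b)/\alpha$. Then (8) reads $F\ge G$. Applied to point masses, it shows that $\ell\ge0$. It also gives (5) with $a=\eta=0$, so Lemma 13 yields (C2).

Finally, suppose that (C1) and (C2) hold and that $\mathcal H$ is affinely closed. For each $h\in\mathcal H$,
$$\mathcal R_\ell(h)\ge\mathbb E_Z\,\mathcal R_{\ell_{0-1}}(h+Z)\ge\mathcal R^*_{\ell_{0-1},\mathcal H}.$$
Lemma 12 gives the reverse inequality between the infima, which proves (2). ∎

*Proof of Corollary 4.* Guruswami and Raghavendra (2009) show that it is NP-hard to distinguish binary samples on which some halfspace has error at most $\epsilon$ from those on which every halfspace has error at least $1/2-\epsilon$. On a sample with two labels, the best $c$-class linear classifier has the same error as the best halfspace. The claim follows from (2). ∎

## F Proof of the characterization of $\mathcal H$-consistency bounds

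*Proof of Theorem 2.* We first show that statement 3 implies statement 2. If $\mathbb P(Z=0)\ge a$ and $\ell_Z\le\ell+\delta$, then
$$\mathcal R_\ell(h)+\delta\ge\mathbb E_Z\,\mathcal R_{\ell_{0-1}}(h+Z)\ge a\,\mathcal R_{\ell_{0-1}}(h)+(1-a)\,\mathcal R^*_{\ell_{0-1},\mathcal H}.$$
By Lemma 12,
$$a\big(\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1},\mathcal H}\big)\le\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\delta .\tag{12}$$
Optimizing over $Z$ and $a$ gives the bound $\Gamma_\ell$. It is non-trivial because $\delta_\ell(a)/a\to0$. Statement 2 clearly implies statement 1.

Now assume statement 1. The loss is then consistent, so we normalize it by Theorem 1. Let $f$ be a non-trivial bound for the normalized loss. For a finitely supported $\mathcal D$ on $V\times\mathcal Y$, put
$$r=\mathcal R_{\ell_{0-1}}(\mathrm{Id})-G(\mathcal D),\qquad\epsilon=\mathcal R_\ell(\mathrm{Id})-G(\mathcal D).$$
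By (2), $\epsilon\ge0$ and $r\le\min\{1,f(\epsilon)\}$. Condition (5) says that $ar-\epsilon\le\eta$. We verify it in three ways.

- The quantity $ar-\epsilon$ is non-positive if $\epsilon\ge a$, and at most $af(a)$ otherwise. Lemma 13 gives $\delta_\ell(a)\le Kaf(a)$, which proves statement 3.
- Suppose that $f$ is concave, and take $a=t/\max\{t,f(t)\}$. Then $af(\epsilon)-\epsilon\le t$ for $\epsilon\le t$. For $\epsilon\ge t$, this quantity is non-positive, since $f(\epsilon)/\epsilon\le f(t)/t$. Thus $\delta_\ell(a)\le Kt$ and $\Gamma_\ell(t)\le(K+1)\max\{t,f(t)\}$.
- If $f(t)=t/a$, then (5) holds with $\eta=0$. Lemma 13 gives $Z$ with $\mathbb P(Z=0)\ge a$ and $\ell_Z\le\ell$.

The converse of the last point is (12) with $\delta=0$. ∎

## G Proof of consistency without a rate

*Proof of Theorem 3.* Fix a distribution, and let $G$ be the common value in (2). Let $h_n$ minimize the surrogate risk. It suffices to prove convergence of the zero-one risk along some subsequence of any given subsequence.

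Every sequence of real affine functions has a subsequence that converges pointwise in $[-\infty,\infty]$. This is clear for bounded sequences. Otherwise, a subsequence diverges to $\pm\infty$ outside the zero set of its direction, and we use induction on the dimension of that set. We may therefore assume that all coordinate differences of $h_n$ converge pointwise.

Let $\gamma_y(x)=\lim_n\big(\max_jh_n(x)_j-h_n(x)_y\big)$. The set $N(x)=\{y:\gamma_y(x)=0\}$ is non-empty. Let $\Delta(x)\in(0,\infty]$ be the minimum of $\gamma_y(x)$ over $y\notin N(x)$.

For $k\in\mathcal H_{\rm lin}$, let $k^N(x)$ be the largest maximizer of $k(x)$ within $N(x)$. Let $r(k)$ be the zero-one risk of $k^N$. If $k(x)$ has distinct coordinates and $2\|k(x)\|<\Delta(x)$, then
$$g(h_n(x)+k(x))=k^N(x)\quad\text{for all large }n.\tag{13}$$
Call $k$ *generic* if its coordinates are almost surely distinct.

*Generic hypotheses satisfy $r(k)\ge G$.* Applying (13) to $\epsilon k$ gives
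$$G\le\limsup_n\mathcal R_{\ell_{0-1}}(h_n+\epsilon k)\le r(k)+\mathbb P(2\epsilon\|k\|\ge\Delta).$$
The last term vanishes as $\epsilon\to0$.

*Generic constants satisfy $r(z)=G$.* The value $r(z)$ depends only on the chamber of $z$. By (C2),
$$\mathbb E_Z\big[\mathcal R_{\ell_{0-1}}(h_n+Z)-G\big]\le\mathcal R_\ell(h_n)-G\to0.$$
The integrand is non-negative. By Fatou's lemma, $\liminf_n\mathcal R_{\ell_{0-1}}(h_n+z)=G$ for almost every $z$ under the law of $Z$. Each chamber contains arbitrarily small such $z$. For these, (13) gives $r(z)\le G+\mathbb P(2\|z\|\ge\Delta)$, and the last term vanishes as $z\to0$.

*All hypotheses satisfy $r(k)=G$.* Permute the coordinates of a generic $k$ uniformly at random. The resulting choice is uniform on $N(x)$. So the average of $r$ over permutations is the same for all generic $k$, and it equals $G$ by the case of constants. Every term of the average is at least $G$, hence $r(k)=G$.

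For arbitrary $k$, the hypothesis $k+u$ is generic for Lebesgue-almost every $u$. Letting such $u$ tend to $0$ in $O$ gives $r(k)=G$.

Finally, for each $x$, the label $g(h_n(x))$ eventually lies in $N(x)$, and then it equals $h_n^N(x)$. Therefore
$$\mathcal R_{\ell_{0-1}}(h_n)-G=\mathcal R_{\ell_{0-1}}(h_n)-r(h_n)\to0.\qquad∎$$

## H Proof of negative results and bounds for specific families

Let $\bar e_y$ be the projection of the $y$-th basis vector onto $V$. We will use the identity
$$\textstyle\sum_y\ell_Z(v,y)=c-1.\tag{14}$$

**Lemma 14 (Ties).** *If $v$ has a set $N$ of at least two maximizers, then for every $a\in(0,1]$,*
$$a\le1-\sum_{y\in N}\big(1-\ell(v,y)\big)+|N|\,\delta_\ell(a).$$

*Proof.* Suppose that $\mathbb P(Z=0)\ge a$ and $\ell_Z\le\ell+\delta$. For $t>0$, the event $g(v-t\bar e_y+Z)=y$ implies $v+Z\in V_y$. Letting $t\to0$ gives $1-\ell(v,y)-\delta\le\mathbb P(v+Z\in V_y)$. The events on the right are disjoint and exclude $Z=0$, so their probabilities sum to at most $1-a$. Sum over $y\in N$ and take the infimum over $\delta$. ∎

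For the losses in Theorems 5–7, consider the set of $v$ with distinct, non-zero coordinates. On this set, $\ell(T_nv,y)$ converges locally uniformly in $[0,\infty]$, and the limit is the same for every dilation sequence. If a normalization satisfies (C1), this limit must equal $b_y+\alpha\mathbb 1_{g(v)\ne y}$ with $0<\alpha<\infty$. This identifies the only possible normalization.

*Proof of Theorem 5.* The limit is $\Phi(+\infty)$ for the predicted label and $\Phi(-\infty)$ for the others. Thus consistency requires $\Phi$ to be bounded, and the normalization is the stated one. Put $a^*=c\Phi(0)-c+1$.

Suppose that a non-trivial bound exists. Conditions (C2) and (14) at $v=t\bar e_1$ give $\Phi(t)+(c-1)\Phi(-t)\ge c-1$. Lemma 14 at $v=0$ gives $a\le a^*+c\,\delta_\ell(a)$. By Theorem 2, it follows that $a^*>0$ and that no linear constant below $1/a^*$ is valid.

Conversely, assume the two inequalities. Let $S\ge0$ satisfy $\mathbb P(S>t)=c(1-\Phi(-t))$ for $t\ge0$. Let $J$ be an independent uniform label, and put $Z=S\bar e_J$. Then $\mathbb P(Z=0)=a^*$.

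- If $(v,y)$ has margin $-t\le0$, then $y$ is predicted whenever $J=y$ and $S>t$. Hence $\ell_Z(v,y)\le\Phi(-t)$.
- If it has margin $t>0$, an error requires $J\ne y$ and $S\ge t$. Hence $\ell_Z(v,y)\le(c-1)(1-\Phi(-t))\le\Phi(t)$.

The loss is bounded and satisfies (C1), so (12) gives the bound. ∎

*Proof of Theorem 6.* By Steps 1–3 of Appendix E, consistency on distributions with a linear Bayes classifier already implies (C1) for some normalization. This forces $\Phi(-\infty)<\infty$. Since $\Phi$ is non-constant, $\Phi(-\infty)>\Phi(+\infty)$.

For the sum loss, a label ranked in position $j$ has limiting loss $(j-1)\Phi(-\infty)+(c-j)\Phi(+\infty)$. Positions $2$ and $3$ give different values, although both must equal $b_y+\alpha$.

For the constrained loss, the predicted label has limiting loss $j\Phi(-\infty)+(c-1-j)\Phi(+\infty)$, where $j$ counts the other positive scores. For $c\ge3$, both $j=0$ and $j=1$ occur on open sets. They give different values, although both must equal $b_y$. ∎

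*Proof of Theorem 7.* For $\tau\le0$, the limiting loss of a wrong prediction is infinite, so (C1) fails. For $\tau>0$, the only possible normalization is $1-\sigma_y^\tau$, and it satisfies (C1).

If $0<\tau<1$, its sum over labels at $v=0$ is $c-c^{1-\tau}<c-1$. By (14), (C2) fails.

If $\tau=1$, the loss equals $\ell_Z$, where $Z$ is the projection onto $V$ of independent standard Gumbel variables. This vector has full support, so Theorem 3 gives consistency. Lemma 14 at $v=0$ gives $\delta_\ell(a)\ge a/c$, so Theorem 2 excludes a non-trivial bound.

If $\tau>1$, put $a^*=1-2^{1-\tau}$. Let $Z$ be $0$ with probability $a^*$, and the projected Gumbel vector otherwise. Then
$$1-\ell_Z(v,y)=a^*\mathbb 1_{g(v)=y}+2^{1-\tau}\sigma_y(v).$$
If $g(v)=y$, this is at least $\sigma_y\ge\sigma_y^\tau$. Otherwise $\sigma_y\le1/2$, and it is again at least $\sigma_y^\tau$. Thus $\ell\ge\ell_Z$, and (12) gives the bound.

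For optimality, apply Lemma 14 at $v=t(\bar e_1+\bar e_2)$ and let $t\to\infty$. This shows that $\delta_\ell(a)=0$ requires $a\le a^*$. ∎

*Proof of Theorem 8.* Let $\ell$ be a consistent constant-sum loss, normalized by Theorem 1. By (C1), its sum over labels is $c-1$. Conditions (C2) and (14) then force $\ell=\ell_Z$. Lemma 14 at $v=0$ gives $\delta_\ell(a)\ge a/c$, so there is no non-trivial bound. An inconsistent loss has none either.

Conversely, suppose that $\ell=\ell_Z$ is real-analytic. It satisfies (C1) and (C2). As a function of $(v_c-v_j)_{j<c}$, the quantity $1-\ell(v,c)$ is the distribution function of $(Z_j-Z_c)_{j<c}$. Its mixed derivative is an analytic probability density, which is positive almost everywhere. Theorem 3 applies.

Finally, let $q(v)=\sigma(\|v\|^2v)$. The loss $1-q_y$ has the zero-one limit along every dilation sequence. If it were consistent, we would therefore have $q_y(v)=\mathbb P(g(v+Z)=y)$ for some $Z$. The projection of $q(v)$ onto $V$ would be a subgradient of the finite convex function
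$$v\mapsto\mathbb E\big[\max_j(v_j+Z_j)-\max_jZ_j\big].$$
Being smooth, it would be the gradient, and its Jacobian on $V$ would be symmetric.

This Jacobian is $\|v\|^2J+2(Jv)v^\top$, where $J=\operatorname{diag}(q)-qq^\top$. For $v\ne0$, it is symmetric only if $Jv$ is parallel to $v$. At $v=(1,-1,0,\dots,0)$, we have $v_3=0$ but $(Jv)_3=-q_3(q_1-q_2)\ne0$, a contradiction. ∎
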